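# A Short Analysis of KWIK Linear Regression and Its Application to Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, complete proof of a theorem of Strehl and Littman (2007): on adaptively chosen inputs in $n$ dimensions, their online regression algorithm abstains $\tilde O(n^3/\epsilon^4)$ times and is otherwise $\epsilon$-accurate, with high probability. Earlier arguments rest on a cover of the parameter space or on a self-normalized concentration inequality. We show that neither is needed. Our only probabilistic step applies Azuma's inequality to the $n$ coordinates of a single vector. The proof also allows Gaussian noise, and we use it to derive the accompanying guarantee for linearly parameterized Markov Decision Processes (MDPs).

## Introduction

A reinforcement-learning (RL) agent that builds a model of its environment must decide which parts of the model to believe. In a finite MDP it can count visits (Kearns & Singh, 2002; Brafman & Tennenholtz, 2002). For continuous MDPs, Strehl and Littman (2007) replaced the counts by a regression algorithm that "knows what it knows" (KWIK), meaning that it either predicts accurately or abstains.

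The difficulty in analyzing this algorithm is that later inputs may depend on earlier noise. A least-squares prediction then weights each noise term by a coefficient that is not known when the noise is drawn, so martingale inequalities do not apply directly. The original proof responds with a union bound over a cover of the parameter space. The standard modern response is a self-normalized inequality, which measures the noise in a norm that depends on the data.

We remove this part of the argument. The algorithm stores a sample only when it abstains, so its threshold can be set to guarantee fewer than $N$ stored samples, whatever the noise does. The squared threshold is then about $n/N$, while the ordinary Euclidean norm of the accumulated noise is at most about $\sqrt{nN}$. Because the estimator is confined to the unit ball, the squared prediction error is at most a constant times the product, $\sqrt{n^3/N}$. Taking $N\approx n^3/\epsilon^4$ gives the theorem, with the same algorithm, adversary and bound.

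Section 1 proves the regression theorem and compares the proof with earlier ones. Section 2 deduces the RL guarantee.

## 1 Online Linear Regression

We first restate the problem of Strehl and Littman (2007). All norms are Euclidean.

**Definition 1 (KWIK Linear Regression Problem, KLRP)** *A vector $\theta\in\mathbb R^n$ with $\|\theta\|\le1$ is hidden from the learner. At each time $t=1,2,\ldots$, an adversary who sees the past selects $x_t\in\mathbb R^n$ with $\|x_t\|\le1$. The learner either predicts a number or abstains by returning $\emptyset$. An output $y_t\in[-1,1]$ is then drawn with $E[y_t\mid\mathcal F_t]=\theta^Tx_t$, where $\mathcal F_t$ is the history up to and including $x_t$. At any time, the learner may also be asked for its answer at other inputs $x$.*

**Definition 2** *An algorithm is **admissible** if, given $\epsilon\in(0,1]$ and $\delta\in(0,1)$, both of the following hold with probability at least $1-\delta$.*

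1. *At all times and all inputs $x$, its answer is either $\emptyset$ or within $\epsilon$ of $\theta^Tx$.*
2. *It abstains on at most $\zeta(\epsilon,\delta,n)$ of the inputs $x_t$, where the sample complexity $\zeta$ is polynomial in $n$, $1/\epsilon$ and $1/\delta$.*

Write $\eta_t=y_t-\theta^Tx_t$ for the noise. We use only the following property of it, for some known $\rho\ge1$:

$$E[e^{u\eta_t}\mid\mathcal F_t]\le e^{u^2\rho^2/2}\quad\text{for all }u\in\mathbb R. \tag{1}$$

In KLRP the noise is conditionally centered and lies in an interval of length 2, so (1) holds with $\rho=1$ by Hoeffding's (1963) lemma. Gaussian noise of variance $\sigma^2$ satisfies (1) with $\rho=\max\{1,\sigma\}$.

### 1.1 Solution

The algorithm keeps its stored inputs as the rows of a matrix $X$, and their outputs in a vector $y$. Let $v_1,\ldots,v_n$ be orthonormal eigenvectors of $X^TX$, with eigenvalues $\lambda_1,\ldots,\lambda_n$. When $X$ is empty, $X^TX=0$. For an input $x$, put $c_j=v_j^Tx$ and

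$$\bar q=\sum_{j:\lambda_j\ge1}\frac{c_j}{\lambda_j}Xv_j,\qquad \bar v=\big(c_j\mathbf 1\{\lambda_j<1\}\big)_{j=1}^n. \tag{2}$$

---

**Algorithm 1** KWIK Linear Regression (Strehl & Littman, 2007)

The parameters are $\alpha_1$ and $\alpha_2$. Start with $X$ and $y$ empty. At each time $t$:

1. Evaluate (2) at $x=x_t$.
2. If $\|\bar q\|\le\alpha_1$ and $\|\bar v\|\le\alpha_2$, predict $\hat\theta^Tx$, where $\hat\theta$ is any minimizer of $\|y-X\theta'\|^2$ over $\|\theta'\|\le1$.
3. Otherwise return $\emptyset$, and add the sample $(x_t,y_t)$ to $(X,y)$.

Other inputs $x$ are answered by the same rule, without storing anything.

---

**Theorem 1** *For a suitable choice of $\alpha_1=\alpha_2$, Algorithm 1 is admissible for KLRP with sample complexity $\tilde O(n^3/\epsilon^4)$. More precisely, for any noise satisfying (1), Condition 1 of Definition 2 holds with probability at least $1-\delta$, and on every run the number of abstentions is less than*

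$$N=O\!\left(\frac{\rho^2n^3}{\epsilon^4}\ln^3\frac{2\rho n}{\epsilon\delta}\right).$$

### 1.2 Analysis

We need two deterministic lemmas. Both concern the quantities

$$G=I+X^TX,\qquad w(x)=x^TG^{-1}x,\qquad Z=X^T(y-X\theta).$$

The first lemma says that the algorithm's test amounts to a threshold on $w(x)$.

**Lemma 1** *For every $x\in\mathbb R^n$, we have $w(x)\le\|\bar q\|^2+\|\bar v\|^2\le2w(x)$.*

**Proof:** The vectors $Xv_j$ are orthogonal, with squared norms $\lambda_j$. Hence

$$\|\bar q\|^2+\|\bar v\|^2=\sum_j\frac{c_j^2}{\max\{1,\lambda_j\}},\qquad\text{while}\qquad w(x)=\sum_j\frac{c_j^2}{1+\lambda_j}.$$

Now use $\max\{1,\lambda\}\le1+\lambda\le2\max\{1,\lambda\}$. $\square$

The second lemma bounds the error in terms of the Euclidean norm of $Z$.

**Lemma 2** *For every $x\in\mathbb R^n$, we have $(\hat\theta^Tx-\theta^Tx)^2\le4w(x)(1+\|Z\|)$.*

**Proof:** Let $\Delta=\hat\theta-\theta$, so that $\|\Delta\|\le2$. Since $\theta$ lies in the unit ball, $\|y-X\hat\theta\|^2\le\|y-X\theta\|^2$. Expanding the left side gives

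$$\|X\Delta\|^2\le2\Delta^TZ\le4\|Z\|. \tag{3}$$

Thus $\Delta^TG\Delta\le4+4\|Z\|$. By Cauchy–Schwarz, $(\Delta^Tx)^2\le w(x)\,\Delta^TG\Delta$. $\square$

We also use Azuma's (1967) inequality in its usual scalar form. If $D_1,\ldots,D_m$ are real random variables adapted to a filtration $(\mathcal G_i)$, and $E[e^{uD_i}\mid\mathcal G_{i-1}]\le e^{u^2\rho^2/2}$ for all $u$ and $i$, then for $b>0$,

$$\Pr\big(|D_1+\cdots+D_m|>b\big)\le2e^{-b^2/(2m\rho^2)}. \tag{4}$$

**Proof:** (of Theorem 1) Let $\alpha_1=\alpha_2=\alpha\in(0,1]$. We count the abstentions, choose $\alpha$, and then bound the error.

**Step 1.** If the algorithm abstains on $x$, then $w(x)>\alpha^2/2$ by Lemma 1. Storing $x$ replaces $G$ by $G+xx^T$, which multiplies $\det G$ by $1+w(x)>1+\alpha^2/2\ge e^{\alpha^2/3}$. Initially $\det G=1$. After $m\ge1$ abstentions, every eigenvalue of $G$ is at most $1+m$. Therefore

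$$m\alpha^2/3<\ln\det G\le n\ln(1+m). \tag{5}$$

**Step 2.** Let $N$ be the least positive integer such that

$$N\ge4608\,\rho^2n^3L^3/\epsilon^4,\qquad\text{where }L=\ln(2nN/\delta). \tag{6}$$

This $N$ has the order claimed.¹ Set $\alpha^2=3nL/N$, which is less than 1 by (6). Since $L\ge\ln(1+N)$, inequality (5) is false for $m=N$. So there is never an $N$th abstention.

**Step 3.** Let $t_i$ be the time of the $i$th abstention, or $\infty$ if there is none. Put

$$Z_m=\sum_{i=1}^m\eta_{t_i}x_{t_i},$$

where terms with $t_i=\infty$ are zero. At every moment, $Z$ is one of $Z_0=0,Z_1,\ldots,Z_{N-1}$.

The algorithm decides to abstain before it sees $y_t$, so $\{t_i=t\}\in\mathcal F_t$. On this event, each coordinate of the $i$th term is $\eta_t$ times an $\mathcal F_t$-measurable number in $[-1,1]$. By (1), inequality (4) therefore applies to each coordinate of $Z_m$, with $\mathcal G_{i-1}=\mathcal F_{t_i}$.

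Take $b=\rho\sqrt{2NL}$, and take a union bound over the $n$ coordinates and all $m<N$. Except with probability $2nNe^{-L}=\delta$, we have $\|Z\|\le\rho\sqrt{2nNL}$ at all times. This bound exceeds 1.

Any $x$ that receives a prediction has $w(x)\le2\alpha^2$ by Lemma 1. Lemma 2 and (6) now give, simultaneously for all times and all such $x$,

$$(\hat\theta^Tx-\theta^Tx)^2\le8\cdot\frac{3nL}{N}\cdot2\rho\sqrt{2nNL}=\sqrt{\frac{4608\,\rho^2n^3L^3}{N}}\le\epsilon^2.\qquad\square$$

### 1.3 Notes

Adaptive inputs cause no trouble because the coefficient of $\eta_t$ in $Z$ is either $x_t$ or zero, and it is fixed before $\eta_t$ is drawn. The query, the estimate $\hat\theta$ and the matrix $G^{-1}$ enter only through deterministic inequalities.

For KLRP, one further citation saves a factor of $n$. Pinelis (1994, Theorem 3.5) shows that a Euclidean martingale starting at 0, with increments of norm at most $c$, satisfies $\Pr(\max_{m\le N}\|Z_m\|\ge b)\le2e^{-b^2/(2Nc^2)}$. Using this with $c=2$ in Step 3 gives $\|Z\|\le\sqrt{8NL}$, so $N=\tilde O(n^2/\epsilon^4)$ suffices. Theorem 1 does not depend on this remark.

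### 1.4 Related Work

The problem, algorithm and theorem are due to Strehl and Littman (2007); see also Li et al. (2011). The vectors $\bar q$ and $\bar v$ come from Auer (2002). The original proof counts abstentions with Auer's Lemma 13, proves a loss comparison for each fixed competitor of $\theta$, and transfers it to $\hat\theta$ through a finite cover. We use none of these steps.

The simplest valid alternative we know of uses a self-normalized bound on $Z^TG^{-1}Z$. Such bounds are proved in three main ways:

- by integrating a family of exponential supermartingales against a Gaussian measure (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011);
- by a rank-one recursion combined with Freedman's inequality (Dani et al., 2008);
- by converting a regret bound for online regression (Dekel et al., 2012; Abbasi-Yadkori et al., 2012; see Chen et al., 2026, for recent work on this connection).

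To treat Algorithm 1, that route uses Lemma 1, the first inequality of (3), Cauchy–Schwarz and Step 1, with the self-normalized bound in addition. Our proof shows that this last and deepest ingredient can be replaced by (4). The longer route does give a better rate, $\tilde O(n^2/\epsilon^2)$, and we claim no improvement on it.

Two other short analyses concern different algorithms and do not cover Definition 1. Cesa-Bianchi et al. (2009) obtain $\tilde O(n/\epsilon^2)$ for input sequences that do not react to the noise. Walsh et al. (2009) state a bound of $\tilde O(n/\epsilon^4)$ for the rule that predicts $x^TG^{-1}X^Ty$ whenever $\|G^{-1}x\|<\alpha_0$. Here $1/\alpha_0=\Theta(\ln n)$ for fixed $\epsilon$ and $\delta$. Their proof sketch applies Azuma's inequality with weights $x^TG^{-1}x_i$, which are not predictable when the inputs are adaptive.

In fact, that rule fails on adaptive inputs. Let $\theta=0$, let the outputs be independent random signs, and present each standard basis vector $r=\lfloor1/\alpha_0\rfloor$ times. Then $G=(1+r)I$, so every unit vector receives a prediction. The coordinates of $Z$ are independent, and each is a nonzero integer with probability at least $1/2$. With probability tending to 1, the prediction at $x=Z/\|Z\|$ is thus at least $\sqrt n/(2+2r)$, although the correct value is 0.

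Our individual tools are standard. Step 1 is the familiar determinant argument (Lai & Wei, 1982; Dani et al., 2008). Inequality (3) is the "basic inequality" behind slow rates for constrained and penalized least squares (Bühlmann & van de Geer, 2011). Analyses of Lasso bandits combine it with coordinatewise martingale bounds, under compatibility conditions on the design (Bastani & Bayati, 2020; Oh et al., 2021). What we add is the observation that, given the cap on stored samples, the slow rate already yields the full KWIK theorem with no such condition.

## 2 Application to Reinforcement Learning

We now prove the second theorem of Strehl and Littman (2007). Because Theorem 1 allows Gaussian noise, Algorithm 1 can be used without truncating its outputs.

### 2.1 Problem Formulation

The environment has states $S=\mathbb R^{n_S}$, actions $A=\mathbb R^{n_A}$, a discount factor $\gamma\in[0,1)$, and a known reward function $R:S\times A\to[0,1]$. It evolves by

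$$s_{t+1}=M\phi(s_t,a_t)+\xi_t.$$

The known feature map $\phi$ takes values in the unit ball of $\mathbb R^n$. The unknown matrix $M$ has rows of norm at most 1. The vectors $\xi_t$ are independent with law $\mathcal N(0,\sigma^2I)$, for a known constant $\sigma>0$. All functions and policies are taken to be measurable.

For a policy $\pi$, which may depend on the history, $V^\pi(s)$ is its expected discounted return from $s$. We write $V^*=\sup_\pi V^\pi$, and call $\pi$ *$\epsilon$-optimal at $s$* if $V^\pi(s)\ge V^*(s)-\epsilon$.

### 2.2 Algorithm

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. The agent runs one copy of Algorithm 1 for each state coordinate. Each copy is tuned by Theorem 1 with $\rho=\max\{1,\sigma\}$ and with accuracy and confidence parameters²

$$\epsilon'=\frac{\min\{1,\sigma\}\,\epsilon(1-\gamma)^2}{2\sqrt{n_S}},\qquad\delta'=\frac{\delta}{2n_S}.$$

Let $N$ be the resulting bound on abstentions.

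A pair $(s,a)$ is *known* if every copy makes a prediction at $\phi(s,a)$. These predictions then form a vector $\hat\mu(s,a)$. In the agent's *model*, a known pair pays $R(s,a)$ and leads to a state drawn from $\mathcal N(\hat\mu(s,a),\sigma^2I)$. An unknown pair pays 1 and leads to an absorbing state that pays 1 forever.

---

**Algorithm 2** KWIK-RMAX (Strehl & Littman, 2007)

At each time $t$:

1. Let $\pi_t$ be an optimal stationary policy for the model, recomputed only when a new sample has been stored.
2. Take the action $a_t=\pi_t(s_t)$ and observe $s_{t+1}$.
3. Give copy $i$ the input $\phi(s_t,a_t)$ and the output $s_{t+1}(i)$, for each $i$.

---

Call time $t$ *good* if both $\pi_t$ and the agent's actual, history-dependent policy from time $t$ onward are $\epsilon$-optimal at $s_t$. The second requirement is the criterion of Kakade (2003).

**Theorem 2** *With probability at least $1-\delta$, all but at most $4N/(\epsilon\delta(1-\gamma)^2)$ times are good. This bound is polynomial in $n$, $n_S$, $1/\epsilon$, $1/\delta$ and $1/(1-\gamma)$.*

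### 2.3 Analysis

Call a model *accurate* if $\|\hat\mu(s,a)-M\phi(s,a)\|\le\sigma\epsilon(1-\gamma)^2/2$ at all known pairs. We use the conventions $\gamma^0=1$ and $\gamma^\infty=0$.

**Lemma 3** *Let $\hat\pi$ be optimal for an accurate model. Run it from $s$ in the true MDP, and let $\tau\in\{0,1,\ldots,\infty\}$ be the first time it selects an unknown pair. Any policy $\pi$ that agrees with $\hat\pi$ through time $\tau$ satisfies*

$$V^*(s)-V^\pi(s)\le\frac\epsilon2+\frac{E[\gamma^\tau]}{1-\gamma}.$$

**Proof:** Let $\hat V$ denote values in the model. Let $\tilde V$ denote values in the hybrid MDP obtained from the model by restoring the true transitions at known pairs.

By Pinsker's inequality, Gaussians with covariance $\sigma^2I$ and means at distance $d$ are within $d/(2\sigma)$ in total variation. So the transitions of the model and the hybrid are within $\beta=\epsilon(1-\gamma)^2/4$. Under any policy $\pi'$, the laws of their first $j$ transitions are then within $j\beta$. Hence

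$$|\hat V^{\pi'}-\tilde V^{\pi'}|\le\sum_{j\ge0}\gamma^jj\beta\le\epsilon/4.$$

The hybrid agrees with the true MDP until an unknown pair is selected, and pays the maximum reward from then on. This gives the first and last inequalities in the following chain, evaluated at $s$:

$$V^{\pi'}\le\tilde V^{\pi'}\le\hat V^{\pi'}+\frac\epsilon4\le\hat V^{\hat\pi}+\frac\epsilon4\le\tilde V^{\hat\pi}+\frac\epsilon2\le V^\pi+\frac{E[\gamma^\tau]}{1-\gamma}+\frac\epsilon2.$$

Take the supremum over $\pi'$. $\square$

**Proof:** (of Theorem 2) By Theorem 1 and a union bound over the copies, all of the agent's models are accurate with probability at least $1-\delta/2$. The copies receive the same inputs, so they abstain together. Thus every run has fewer than $N$ visits to unknown pairs.

Let $\tau_t\ge0$ be the delay from time $t$ to the next such visit, and put $p_t=E[\gamma^{\tau_t}\mid\mathcal F_t]$. The agent follows $\pi_t$ through that visit. If the model at time $t$ is accurate, Lemma 3 therefore shows that $t$ is good unless

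$$p_t>\epsilon(1-\gamma)/2. \tag{7}$$

Each visit contributes at most $1+\gamma+\gamma^2+\cdots$ to $\sum_t\gamma^{\tau_t}$. Consequently,

$$E\sum_tp_t=E\sum_t\gamma^{\tau_t}\le\frac N{1-\gamma}. \tag{8}$$

The expected number of times satisfying (7) is thus at most $2N/(\epsilon(1-\gamma)^2)$. By Markov's inequality, their number exceeds $4N/(\epsilon\delta(1-\gamma)^2)$ with probability at most $\delta/2$. Finally, for fixed $\sigma$ we have $N=\tilde O\big(n^3n_S^2/(\epsilon^4(1-\gamma)^8)\big)$. $\square$

A polynomial bound also holds with any other admissible learner, provided that each copy, like Algorithm 1, is updated only when it abstains. Two adjustments are needed.

First, the learner's bound $\zeta$ may hold only with high probability. Put $N=n_S\zeta+1$, and restrict the sums in (8) to times preceded by fewer than $N$ visits to unknown pairs. This restriction is $\mathcal F_t$-measurable, so (8) remains valid. It excludes no time when all copies succeed.

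Second, the learner may require bounded outputs. For a level $K>0$, give it $s_{t+1}(i)/(1+K)$ clipped to $[-1,1]$, request accuracy $\epsilon'/(1+K)$, and multiply its predictions by $1+K$. Compare this with an ideal run in which noise terms exceeding $K$ in absolute value are replaced by zero in the training outputs. By symmetry of the noise, each copy in the ideal run faces an instance of KLRP.

When those copies succeed, the two runs coincide unless some copy meets such a noise term among its first $\zeta$ samples. That event has probability at most $2n_S\zeta e^{-K^2/(2\sigma^2)}$. Since $\zeta$ is polynomial in $K$ and the other parameters, a logarithmic $K$ makes this at most $\delta$. Replacing $\delta$ by $\delta/2$ completes the extension.

### 2.4 The Planning Assumption

Like the original result, Theorem 2 assumes a planner that solves the model, and it does not bound the planner's running time. If the planner returns a policy that is only $\epsilon_1$-optimal in the model, the third inequality in the chain of Lemma 3 loses $\epsilon_1$. The theorem then holds with $\epsilon+\epsilon_1$ in the definition of a good time.

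### 2.5 Related Work

Linearly parameterized dynamics of this kind were studied by Abbeel and Ng (2005), and the optimistic model follows Brafman and Tennenholtz (2002). Lemma 3 is a discounted form of the simulation and explore-or-exploit lemmas of Kearns and Singh (2002); see also Kakade (2003). General reductions from RL to KWIK learning appear in Li et al. (2011) and Szita and Szepesvári (2011). Our argument follows the same plan, with (8) doing the counting so that no finite horizon has to be introduced.

## Conclusion

The KWIK regression theorem follows from a determinant count, the optimality of the least-squares estimate, and the scalar Azuma inequality. A Euclidean bound on the noise suffices because the estimator is norm-constrained and the number of stored samples is capped in advance. It would be interesting to know which nonlinear model classes admit an equally direct analysis.

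## Footnotes

¹ For $a,b\ge2$, the integer $N'=\lceil2000\,a\ln^3(ab)\rceil$ satisfies $N'\ge a\ln^3(bN')$. Indeed, $bN'\le4000(ab)^4$, so $\ln(bN')\le12.3\ln(ab)$, and $12.3^3<2000$. Apply this with $a=4608\rho^2n^3/\epsilon^4$ and $b=2n/\delta$.

² The original pseudocode leaves the constant in $\epsilon'$ unspecified, has $\sqrt n$ where we use $\sqrt{n_S}$, and has $\delta/n_S$ for $\delta'$. The original Theorem 2, as printed, bounds the number of $\epsilon$-optimal steps. Its surrounding text makes clear that the remaining steps are meant.

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems 24*.

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.

Abbeel, P., & Ng, A. Y. (2005). Exploration and apprenticeship learning in reinforcement learning. *ICML* (pp. 1–8).

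Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, *3*, 397–422.

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, *19*, 357–367.

Bastani, H., & Bayati, M. (2020). Online decision making with high-dimensional covariates. *Operations Research*, *68*, 276–294.

Brafman, R. I., & Tennenholtz, M. (2002). R-MAX—a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, *3*, 213–231.

Bühlmann, P., & van de Geer, S. (2011). *Statistics for high-dimensional data*. Springer.

Cesa-Bianchi, N., Gentile, C., & Orabona, F. (2009). Robust bounds for classification via selective sampling. *ICML*.

Chen, F., Qian, J., Rakhlin, A., & Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

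Dani, V., Hayes, T. P., & Kakade, S. M. (2008). Stochastic linear optimization under bandit feedback. *COLT*.

Dekel, O., Gentile, C., & Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, *13*, 2655–2697.

de la Peña, V. H., Lai, T. L., & Shao, Q.-M. (2009). *Self-normalized processes*. Springer.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Kakade, S. M. (2003). *On the sample complexity of reinforcement learning*. Doctoral dissertation, University College London.

Kearns, M. J., & Singh, S. P. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, *49*, 209–232.

Lai, T. L., & Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, *10*, 154–166.

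Li, L., Littman, M. L., Walsh, T. J., & Strehl, A. L. (2011). Knows what it knows: A framework for self-aware learning. *Machine Learning*, *82*, 399–443.

Oh, M., Iyengar, G., & Zeevi, A. (2021). Sparsity-agnostic Lasso bandit. *ICML*. arXiv:2007.08477.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, *22*, 1679–1706.

Strehl, A. L., & Littman, M. L. (2007). Online linear regression and its application to model-based reinforcement learning. *Advances in Neural Information Processing Systems 20* (pp. 1417–1424).

Szita, I., & Szepesvári, C. (2011). Agnostic KWIK learning and efficient approximate reinforcement learning. *COLT* (pp. 739–772).

Walsh, T. J., Szita, I., Diuk, C., & Littman, M. L. (2009). Exploring compact reinforcement-learning representations with linear regression. *UAI*. arXiv:1205.2606.
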